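# MINIMAX ESTIMATION OF A FAULT LINE FROM A GIVEN NUMBER OF BATCHES, AND THE VALUE OF REASSESSMENT

Claude

*Autonomous unpublished manuscript*

A fault line in a response surface is to be estimated from $n$ noisy observations, taken in $r$ batches, with the design revised only between batches. For fault lines of known Hölder smoothness, jumps bounded away from zero and errors of bounded variance, we find the exact order of the minimax risk, in the uniform and $L_1$ metrics, simultaneously for all $n$ and $r$. In the uniform metric, until the fully sequential rate is reached, only the last two batches contribute logarithmic factors. The number of batches needed to reach that rate is determined to within one. For each fixed $r\ge3$, sampling evenly in nested bands of predetermined widths is suboptimal; our method instead reassesses the current estimate at all scales within a single batch. When the response distributions on the two sides are known and overlap, we also find how the logarithmic factor depends on them, for each fixed $r$ and for fully sequential sampling.

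*AMS subject classifications.* Primary 62L12; secondary 62G20, 62C20.

*Key words and phrases.* Active learning, boundary estimation, fault line, minimax rate, multistage design, reassessment.

## 1. Introduction

Suppose a fault line on the sea bed is to be mapped, and specimens can be assayed only after the ship has returned to port. Then the design can be revised between voyages but not during one. Hall and Molchanov (2003) showed that sequential sampling reduces the cost of locating a twice differentiable fault line, uniformly to within $\delta$, from about $\delta^{-3/2}$ observations to about $\delta^{-1/2}$. Their method draws its data in batches, but it advances one short arc at a time, and so uses at least of the order of $\delta^{-1/2}$ batches. Its distinctive device, reassessment, spends further batches on returning to decisions that have come under suspicion. How much of the saving survives when the number of batches is limited? And is reassessment of any use when there is no batch to spare for it?

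We answer both questions, assuming that the smoothness of the line, a lower bound to the jump and an upper bound to the error variance are known. For a line with two bounded derivatives, the numbers of observations that are necessary and sufficient for uniform accuracy $\delta$, using one, two, three and four batches, are of respective orders

$$\delta^{-3/2}|\log\delta|,\qquad \delta^{-9/10}|\log\delta|,\qquad \delta^{-27/38}|\log\delta|^{15/19},\qquad \delta^{-81/130}|\log\delta|^{9/13}.$$

Theorem 3.1 gives the formula for every smoothness, dimension and number of batches, with constants that do not depend on that number.

The powers of $\delta$ can be guessed from the problem without noise. If the line is known to within $e$, and is wanted to within $\delta$, we place $e/\delta$ points on each of $\delta^{-1/2}$ transects. A batch of size $n$ thus converts accuracy $e$ into $(e/n)^{2/3}$. With noise, the obvious course is to replicate each point about $\log n$ times, so that no transect is ever misjudged. This replaces $n$ by $n/\log n$ at every step.

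The logarithmic factors displayed above show that the obvious course is wasteful from the third batch on. The batches have three different jobs. All but the last two need only be accurate on average, and may make mistakes. The last but one must produce a band which contains the whole line, but which need only be narrow on average. The last must be accurate everywhere. Early mistakes are harmless because each batch can check its predecessor, at every coarser scale, for a constant multiple of its own cost: coarser scales need fewer transects. Theorem 3.3 shows that methods which sample evenly in nested bands of predetermined widths, and so never reassess, pay the logarithm at every step.

Hall and Molchanov also remarked that the logarithmic factor might depend on the error distribution, mentioning heavy tails. Theorem 3.2 identifies the dependence when the two response distributions are known and overlap, and the number of batches is fixed or unrestricted. For a fixed number of batches, the distributions affect the order of the risk only through the last batch but one. Heavy tails never increase that order. The factor decreases when both Kullback–Leibler divergences between the two distributions are infinite.

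The extreme cases of our problem have been studied before. For predetermined designs see Korostelev and Tsybakov (1993). Fully sequential rates were obtained by Korostelev (1999) and Kim and Korostelev (2000), and in the context of active learning by Castro and Nowak (2008) and Locatelli, Carpentier and Kpotufe (2018). The use of transects followed by polynomial interpolation comes from this literature. Castro, Willett and Nowak (2005) gave a two-step method, for a rougher class of boundaries, that improves on predetermined designs. Multistage methods for a univariate changepoint were developed by Lan, Banerjee and Michailidis (2009), and for the maximum of a regression surface by Belitser, Ghosal and van Zanten (2012). We know of no earlier determination of the minimax rate for a smooth fault line from a fixed number $r\ge2$ of batches.

Exponents that converge geometrically in the number of rounds, and lower bounds that eliminate one round at a time, are familiar from bandit problems [Perchet, Rigollet, Chassang and Snowberg (2016)] and query complexity [Brânzei and Li (2022)]. Separating a tentative decision from its confirmation is an idea from feedback coding [Yamamoto and Itoh (1979)]. Lemma 4.3 is a version of the well-known logarithmic cost of reading many noisy bits; compare Feige, Raghavan, Peleg and Upfal (1994) and Gu, Li and Xu (2025). The main new ingredients here are the design in Section 2.3 and the lower bound for the last two batches in Section 4.5.

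## 2. Sampling in batches

**2.1. *Overview of problem.*** Write design points as $x=(t,y)$, where $t\in\mathcal T=[0,1]^d$ and $y\in\mathbb R$. The fault is the graph $y=\psi(t)$, so $d=1$ gives a line in the plane. A point is *below* if $y\le\psi(t)$, and *above* otherwise.

Fix $\beta,L>0$ and put $\kappa=\lceil\beta\rceil$. We assume $\psi\in\Sigma$, the class of functions whose derivatives of orders $0,\dots,\kappa-1$ are bounded by $L$, and whose derivatives of order $\kappa-1$ are Hölder continuous with exponent $\beta-\kappa+1$ and constant $L$. Both $\beta$ and $L$ are known. Define

$$p=d/\beta,\qquad q=\frac1{1+p},\qquad a_j=q+\dots+q^j=\frac{1-q^j}{p}.$$

Thus $a_0=0$, $a_j=q(1+a_{j-1})$ and $a_\infty=1/p$.

We treat two models for the response $Y$ at $x$. The first is essentially that of Hall and Molchanov.

(C$_1$) $Y=f(x)+\varepsilon$, where $f(x)=g_1(x)+g_2(x)I\{y\le\psi(t)\}$. The functions $g_1,g_2$ have Lipschitz constant at most $L_1$, and $|g_2|\ge\gamma$ on the fault. The errors are independent and identically distributed, with zero mean and variance at most $\sigma^2$. The positive constants $L_1,\gamma,\sigma$ are known, but $g_1$, $g_2$ and the error distribution are not.

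(C$_2$) Given the past, $Y$ has law $P_1$ if $x$ is below and $P_0$ if $x$ is above. These laws are known, distinct and not mutually singular.

An *$r$-batch procedure* chooses $r$ finite lists of design points in succession, with repetitions allowed and at most $n$ points in all. Each list, including its size, may depend on responses in earlier batches and on auxiliary randomization. The case $r=\infty$, equivalent to $r=n$, is fully sequential sampling.

Below, $c$ and $C$ denote positive constants that may depend on the constants of the model, including $P_0$ and $P_1$, but not on $n$ or $r$. The symbol $\asymp$ means that a ratio lies between two such constants.

**2.2. *Labels, verdicts and votes.*** Replicate observations at a point can be used in three ways to report its side.

- A *label* is wrong with probability at most $1/4$.
- A *verdict* is wrong with probability at most $n^{-1-1/p}$, but may be "undecided" with probability at most $1/4$.
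- A *vote* is always decided, and is wrong with probability at most $n^{-1-1/p}$.

We show in Section 4.1 that a label costs $C$ observations and a vote costs $C\log n$. A verdict costs $C\lambda$, where $\lambda=\log n$ under (C$_1$), and $\lambda=\Lambda_n$, defined at (3.3), under (C$_2$). Under (C$_1$) these reports use a pilot sample, which is drawn as part of the first batch.

**2.3. *Refinement with simultaneous reassessment.*** At *level* $l\ge0$, partition $\mathcal T$ into cubes of side $2^{-l}$, and put $\tau_l=2^{-l\beta}$. There are $\tau_l^{-p}$ cubes. In each, place a scaled copy of a fixed product grid of $\kappa^d$ *nodes*. If $\psi$ is estimated at the nodes of a cube with errors $e_i$, then by Taylor's theorem the tensor product polynomial interpolant has error at most

$$C\Big(\tau_l+\sum_i|e_i|\Big)\tag{2.1}$$

throughout the cube. All our estimates of $\psi$ are truncated to $[-L,L]$.

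A step of the method starts from an estimate $\tilde\psi$, a known bound $e>0$ to its mean pointwise error, and an allowance of $\nu>0$ design points, not counting replicates. Put

$$\Phi(e,\nu)=\max\{(e/\nu)^q,\ \nu^{-1/p}\},$$

and let $J\ge0$ be the largest integer with $\tau_J\ge C_1\Phi(e,\nu)$. If there is none, take no observations and return $\hat\psi=0$. Otherwise define

$$m=\lceil e/\tau_J\rceil,\qquad m_l=m(J-l+1)^2 .$$

For each level $l\le J$, and each node $t$ at that level, obtain labels along the transect

$$\big(t,\ \tilde\psi(t)+i\tau_l\big),\qquad |i|\le4m_l.\tag{2.2}$$

Different transects use different observations. Level $J$ refines $\tilde\psi$, and the coarser levels reassess it. The number of points is at most $Cm\tau_J^{-p}\le C(\tau_J^{-p}+e\tau_J^{-1-p})$. We fix $C_1$ so large that this does not exceed $\nu$, and also $\kappa^d\tau_J^{-p}\le\nu/2$.

On each transect choose $\hat\imath\in\{-4m_l-1,\dots,4m_l\}$ so that the rule "below if and only if $i\le\hat\imath$" disagrees with the fewest labels. Estimate $\psi$ at the node by $\tilde\psi(t)+\hat\imath\tau_l$. A cube *passes* if $|\hat\imath|\le2m_l$ at all its nodes. At any $t\in\mathcal T$, define $\hat\psi(t)$ by interpolation in the smallest passing cube that contains $t$, and put $\hat\psi(t)=0$ if there is none. Call this an *exploratory step*.

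**2.4. *The last two batches.*** A *certifying step* uses the design (2.2), with verdicts in place of labels. Now a cube passes if each of its transects carries at least one verdict "below" and at least one verdict "above." The estimate at a node is the highest point reported below, and its *margin* is its distance from the lowest point reported above. Define $\hat\psi(t)$ as before. Let $W(t)$ be a constant multiple of the sum of the margins in the cube used, or $L$ if no cube is used. By (2.1), the constant can be chosen so that $|\hat\psi-\psi|\le W$ everywhere whenever no verdict is wrong.

A *final step* starts from a band $\tilde\psi\pm W$, a known bound $e$ to $\sup_tEW(t)$, and an allowance $\nu$. Define $J$ as in Section 2.3. For $l\le J$, consider the design consisting of the points $(t,\tilde\psi(t)+i\tau_l)$, where $t$ is a node at level $l$ and $|i|\tau_l\le W(t)$. Choose the largest $l\le J$ for which this design has at most $\nu$ points, and take a vote at each point. At each node use the highest point reported below, or the lowest point if none is, and interpolate. If no level is affordable, return $0$.

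For $r\ge2$, the complete method consists of $r-2$ exploratory steps with geometrically increasing allowances, one certifying step and one final step.

## 3. Theoretical properties

Let

$$R_\infty(n,r)=\inf\sup E\|\hat\psi-\psi\|_\infty,\qquad R_1(n,r)=\inf\sup E\int_{\mathcal T}|\hat\psi-\psi| .$$

The infima are over $r$-batch procedures. The suprema are over $\psi\in\Sigma$ and, under (C$_1$), over $g_1$, $g_2$ and the error distribution. Throughout, $n\ge3$.

**THEOREM 3.1.** *Assume* (C$_1$). *Uniformly in $n$ and $1\le r\le\infty$,*

$$R_\infty(n,r)\asymp n^{-a_r}(\log n)^{a_{\min(r,2)}}+\Big(\frac{\log n}{n}\Big)^{1/p},\tag{3.1}$$

$$R_1(n,r)\asymp n^{-a_r}.\tag{3.2}$$

*The lower bounds hold even if it is known that $g_1\equiv0$, $g_2\equiv\gamma$ and the errors are Normal with variance $\sigma^2$.*

For $r\ge2$, the ratio of the first term in (3.1) to the second is $(n^{q^{r-2}}/\log n)^{q^2/p}$. Therefore $r=r(n)$ batches attain the fully sequential uniform rate if and only if $n^{q^{r-2}}=O(\log n)$. In particular, put

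$$r^*(n)=2+\frac{\log\log n-\log\log\log n}{\log(1+p)}.$$

Then $r\ge r^*(n)$ batches suffice, whereas $r\le r^*(n)-\epsilon$ batches do not, for any fixed $\epsilon>0$. In the $L_1$ metric the condition is $r\ge\log\log n/\log(1+p)-O(1)$. Thus the weaker metric needs more batches to reach its sequential rate.

Next we describe the influence of the response distributions. Under (C$_2$), let $p_0,p_1$ be densities with respect to $P_0+P_1$, and let $Z=\log\{p_0(Y)/p_1(Y)\}$, which may be infinite. Writing $E_i$ for expectation under $P_i$, define

$$K_0(u)=E_0\min(Z^+,u),\qquad K_1(u)=E_1\min(Z^-,u),\qquad \Lambda_n=\frac{\log n}{\min_iK_i(\log n)}.\tag{3.3}$$

Since $0<K_i(1)\le K_i(u)\le u$ for $u\ge1$, we have $1\le\Lambda_n\le C\log n$.

**THEOREM 3.2.** *Assume* (C$_2$). *Then* (3.2) *holds, and*

$$R_\infty(n,1)\asymp(\log n/n)^{q},\qquad R_\infty(n,\infty)\asymp(\Lambda_n/n)^{1/p}.\tag{3.4}$$

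*Moreover,*

$$R_\infty(n,r)\asymp\rho(n,r)\equiv n^{-a_r}(\log n)^{q}\Lambda_n^{q^2},\tag{3.5}$$

*uniformly in those $n$ and $2\le r<\infty$ for which $\rho(n,r)\ge(\log n/n)^{1/p}$.*

The restriction in (3.5) is satisfied whenever $n^{q^{r-1}}\ge\log n$, and so for each fixed $r$ and all large $n$.

By monotone convergence, $\Lambda_n\asymp\log n$ if at least one of the two Kullback–Leibler divergences between $P_0$ and $P_1$ is finite, and $\Lambda_n=o(\log n)$ otherwise. The first case includes shifts of Normal, Cauchy and exponential distributions, and there our proofs give (3.1) for all $r$. At the other extreme, $\Lambda_n$ is bounded if and only if neither law is absolutely continuous with respect to the other, as for overlapping shifts of a uniform distribution. Intermediate orders also occur. For shifts of the density proportional to $\exp(-u^2-|u|^{-\alpha})$, with $\alpha>1$, we have $P_0(Z>u)\asymp u^{-1/\alpha}$ for large $u$, and by symmetry $\Lambda_n\asymp(\log n)^{1/\alpha}$. When $\Lambda_n=o(\log n)$ we do not determine the transition between (3.5) and the fully sequential rate.

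Finally we measure the value of reassessment. Call a procedure a *pure refinement* if it has the following form.

- It uses nested bands $\mathcal B_1\supseteq\dots\supseteq\mathcal B_r$, where $\mathcal B_j=\{(t,y):|y-\tilde\psi_j(t)|\le b_j\}$. The half-widths $b_j$ are fixed in advance, and $\tilde\psi_j$ is any function computed from the first $j-1$ batches.
- Batch $j$ consists of vertical transects, each carrying equally spaced points across $\mathcal B_j$. The positions of the transects, the numbers of points and the replication are chosen freely, and then each transect is given a uniform random offset modulo its spacing.
- The graph of the final estimate lies in $\mathcal B_r$.

**THEOREM 3.3.** *Assume $g_1\equiv0$, $g_2\equiv\gamma$ and Normal errors with variance $\sigma^2$. For all $n$ and all finite $r$, every pure refinement procedure satisfies*

$$\sup_{\psi\in\Sigma}E\|\hat\psi-\psi\|_\infty\ge c\,(\log n/n)^{a_r}.$$

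For fixed $r\ge3$, pure refinement therefore loses at least a factor of order $(\log n)^{q^3+\dots+q^r}$. To attain the sequential rate it needs at least $\log\log\log n/\log(1+p)-O(1)$ batches more than $r^*(n)$.

## 4. Proofs

We may take $n$ to exceed a constant that does not depend on $r$. For smaller $n$ the upper bounds are trivial, and the lower bounds follow because minimax risk is nonincreasing in $n$ and $r$.

**4.1. *Preliminaries for the upper bounds.***

**LEMMA 4.1.** *Labels, verdicts and votes can be obtained at the costs stated in Section* 2.2. *Under* (C$_1$) *this holds conditionally on a predetermined pilot sample of size at most $n/4$, outside an event for that sample of probability at most $Ce^{-cn}$.*

PROOF. Under (C$_2$), a label is given by a test between two distinct simple hypotheses, based on a fixed number of replicates.

Under (C$_1$), divide the pilot sample equally among the points of a lattice of small fixed mesh $h$ in $\mathcal T\times[-L-1,L+1]$. At each lattice point take the median of the means of groups of a fixed large size. By the inequalities of Chebyshev and Hoeffding, all these estimates are within $\gamma/16$ of $f$, with probability at least $1-Ce^{-cn}$. In that event, if $h$ is small, the largest difference between vertical neighbors in each column occurs at the pair that straddles the fault, and it is at least $3\gamma/4$.

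Given $x=(t,y)$, take the straddling pair in the nearest column, and let $y'$ be the height of its lower member. Then $|\psi(t)-y'|\le h'\equiv Ch^{\min(\beta,1)}$. If $|y-y'|>h'$, the side of $x$ is known. Otherwise, for small $h$, $f(x)$ is within $\gamma/8$ of the estimate at the member of the pair on its own side. Average $\lceil64\sigma^2/\gamma^2\rceil$ observations at $x$, and report the side whose estimate is nearer. An error requires the average noise to be at least $\gamma/4$ in absolute value, which has probability at most $1/4$.

In either model, the majority of $C\log n$ labels is a vote, and so also a verdict.

It remains to construct the cheaper verdict under (C$_2$). Put $u=\log n$, and let $S$ be the sum of $k$ replicates of $Z$. Report "above" if $S\ge(1+1/p)u$, "below" if $S\le-(1+1/p)u$, and "undecided" otherwise. Since $E_0e^{-S}\le1$ and $E_1e^{S}\le1$, the error probabilities are as required.

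Under $P_0$ let $Z_u=\min(Z,u)$. Its mean increases to a strictly positive, possibly infinite, divergence. Also $P_0(Z<-z)\le e^{-z}$, whence $E_0Z^-\le1$ and $E_0(Z^-)^2\le2$. Hence, for large $u$,

$$E_0Z_u\ge\max\{c,K_0(u)-1\}\ge cK_0(u),\qquad \operatorname{var}_0Z_u\le uK_0(u)+2\le CuE_0Z_u .$$

If $k\ge A\Lambda_n$ then $kE_0Z_u\ge cAu$. For large $A$, Chebyshev's inequality now bounds the probability of indecision by $C/A\le1/4$. The argument under $P_1$ is symmetric. $\square$

At most $n$ verdicts and votes are taken. With probability at least $1-n^{-1/p}$, the procedure therefore agrees with an idealized version in which every wrong verdict or vote is corrected. Losses are at most $2L$, and all the claimed rates are at least $cn^{-1/p}$. So we may condition on a successful pilot sample and analyze the idealized version.

**4.2. *Proof of the upper bounds in Theorems* 3.1 *and* 3.2.**

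**LEMMA 4.2.** (a) *If $\sup_tE|\tilde\psi(t)-\psi(t)|\le e$, then an exploratory step gives $\sup_tE|\hat\psi(t)-\psi(t)|\le C_2\Phi(e,\nu)$.*

(b) *Under the same condition, a certifying step gives $\sup_tEW(t)\le C_2\Phi(e,\nu)$.*

(c) *If $|\tilde\psi-\psi|\le W$ and $\sup_tEW(t)\le e$, then a final step gives $E\|\hat\psi-\psi\|_\infty\le C_2\Phi(e,\nu)$.*

PROOF. If $J$ does not exist then $\Phi(e,\nu)>1/C_1$, and the claims are trivial. Otherwise $\tau_J\le2^\beta C_1\Phi(e,\nu)$, so it suffices to bound each quantity by $C\tau_J$.

(a) On a transect at level $l$ and node $t'$, the point with index $i$ is below if and only if $i\le i^*\equiv\lfloor\{\psi(t')-\tilde\psi(t')\}/\tau_l\rfloor$. Let $\bar\imath$ be the element of $\{-4m_l-1,\dots,4m_l\}$ nearest to $i^*$. The event $\hat\imath=j$ requires at least half of a particular set of $|j-\bar\imath|$ labels to be wrong. By Hoeffding's inequality, conditionally on earlier batches,

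$$P(|\hat\imath-\bar\imath|\ge k)\le Ce^{-k/8}.\tag{4.1}$$

Fix $t$, and let $F_l$ be the event that the cube at level $l$ containing $t$ does not pass. If $|\tilde\psi-\psi|\le m_l\tau_l$ at a node, then $|i^*|\le m_l$ there. So Markov's inequality, (4.1) and the bound $e\le m\tau_J$ give

$$P(F_l)\le C\Big(\frac{m\tau_J}{m_l\tau_l}+e^{-m_l/8}\Big).\tag{4.2}$$

Consequently

$$\sum_{l=0}^J\tau_lP(F_l)\le C\tau_J\sum_{i\ge0}\big\{(i+1)^{-2}+2^{i\beta}e^{-(i+1)^2/8}\big\}\le C\tau_J.\tag{4.3}$$

At a node $t'$ of a passing cube, the estimation error is at most

$$\tau_l(1+|\hat\imath-\bar\imath|)+|\tilde\psi(t')-\psi(t')|\,I(|\hat\imath-\bar\imath|\ge2m_l).\tag{4.4}$$

Indeed, the first term suffices if $\bar\imath=i^*$. If $\bar\imath\ne i^*$, then $|\bar\imath|\ge4m_l$, so the indicator equals 1, and $\tilde\psi(t')+\bar\imath\tau_l$ lies between $\tilde\psi(t')$ and $\psi(t')$.

A level $l<J$ is used at $t$ only on $F_{l+1}$. Given earlier batches, that event is independent of the labels at level $l$. Combining (2.1), (4.1) and (4.4), we obtain

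$$E|\hat\psi(t)-\psi(t)|\le C\tau_J+C\sum_{l<J}\tau_lP(F_{l+1})+LP(F_0)+C\sum_{l\le J}m\tau_Je^{-m_l/4}.$$

By (4.3), and because $\sum_{i\ge0}me^{-m(i+1)^2/4}$ is bounded in $m\ge1$, this is at most $C\tau_J$.

(b) A transect with $|i^*|\le m_l$ fails only if all verdicts on one side of the fault are undecided. This has probability at most $2\cdot4^{-3m_l}$, so (4.2) and (4.3) remain true. In a passing cube, a margin equals $\tau_l$ times one plus the lengths of the two runs of undecided verdicts adjacent to the fault. These lengths have bounded means, conditionally on earlier batches and other levels. Therefore

$$EW(t)\le C\tau_J+C\sum_{l<J}\tau_lP(F_{l+1})+LP(F_0)\le C\tau_J .$$

(c) If level $l$ is used, the error at each node is at most $\tau_l$, and the uniform error is at most $C\tau_l$. The size $N_l$ of the design at level $l\le J$ is at most $\nu/2+2\tau_l^{-1}\sum W(t')$, the sum being over its nodes. By Markov's inequality,

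$$P(N_l>\nu)\le Ce\,\tau_l^{-1-p}/\nu\le C(\tau_J/\tau_l)^{1+p}.$$

Hence $E\|\hat\psi-\psi\|_\infty\le C\tau_J+C\sum_{l\le J}\tau_lP(N_l>\nu)\le C\tau_J$. $\square$

Now let $s\ge0$, and let $\nu=cn\ge1$ be the number of labels that $n/4$ observations will buy. Starting from $\tilde\psi=0$, perform $s$ exploratory steps with allowances $\nu_j=2^{-(s-j+1)}\nu$. The successive error bounds are $e_0=L$ and $e_j=C_2\Phi(e_{j-1},\nu_j)$.

Since $q<1$, we may choose $A\ge\max(L,C_2)$ with $A\ge C_2A^q2^{q/p}$. We claim that

$$e_j\le A\,2^{(s-j+1)/p}\,\nu^{-a_j},\qquad 0\le j\le s.$$

This is true for $j=0$. If it holds for $j-1$ then, using $q(1+1/p)=1/p$,

$$(e_{j-1}/\nu_j)^q\le A^q2^{q/p}\,2^{(s-j+1)/p}\nu^{-a_j},\qquad \nu_j^{-1/p}\le2^{(s-j+1)/p}\nu^{-a_j},$$

and so it holds for $j$. Thus $e_s\le Cn^{-a_s}$, uniformly in $s$. Taking $s=r$, or $s=n$ if $r=\infty$, gives the upper bound in (3.2).

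For the uniform metric and $r\ge2$, take $s=r-2$. Follow with a certifying step with allowance $cn/\lambda$ and a final step with allowance $cn/\log n$, each costing at most $n/4$ observations. By Lemma 4.2, and since $\lambda\le C\log n$, the risk is at most

$$C\,\Phi\big\{\Phi(n^{-a_{r-2}},n/\lambda),\ n/\log n\big\}\le C\big\{n^{-a_r}(\log n)^q\lambda^{q^2}+(\log n/n)^{1/p}\big\}.$$

This gives the upper bounds in (3.1) and (3.5). For $r=1$, use a final step alone, with $\tilde\psi=0$ and $W=L$.

For the second part of (3.4), let $\nu=cn/\Lambda_n$ be the number of verdicts available. Use the design of the final step successively at levels $l=0,\dots,J$, taking $W=L$ at level 0 and $W=C\tau_{l-1}$ about the preceding estimate thereafter. At each point repeat verdicts until one is decided. The total number of points is at most $C\tau_J^{-p}$, which does not exceed $\nu/2$ for a choice with $\tau_J\asymp\nu^{-1/p}$. The verdicts run out with probability at most $e^{-c\nu}$, and otherwise the uniform error is at most $C\tau_J$.

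**4.3. *Preliminaries for the lower bounds.*** We work under (C$_2$). This includes the Normal case of (C$_1$), where $\Lambda_n\asymp\log n$. We bound Bayes risks, and so may condition on auxiliary randomization when convenient. Put $\mu=(1-q)/2$.

Assume $K_0(\log n)\le K_1(\log n)$. In the contrary case, reverse the sign of each nonnegative perturbation below, and interchange $P_0$ and $P_1$.

Since the two laws overlap, they have a common component of mass $\omega\in(0,1)$. We may therefore generate each response by first deciding, with probability $\omega$, that it is *blank*. A blank response is drawn from the common component, whatever the side. The procedure is not told which responses are blank.

For a cube $Q\subseteq\mathcal T$ of side $h$, and $0<\eta\le\frac12$, let $\varphi_Q$ be a smooth function with values in $[0,1]$, supported in the interior of $Q$. We take it to equal 1 on the concentric cube of side $(1-\eta)h$, called the *plateau*, and to have $i$th derivatives bounded by $C(\eta h)^{-i}$ for $i\le\kappa$. There is then a constant $c_*>0$ such that, for disjoint cubes of side $h$,

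$$\sum_Qu_Q\varphi_Q\in\Sigma\quad\text{whenever}\quad\max_Q|u_Q|\le c_*(\eta h)^\beta.\tag{4.5}$$

We take $\eta=\frac12$ unless stated otherwise. Note that $\Sigma$ is convex and symmetric.

**LEMMA 4.3.** *Partition $\mathcal T$ into $N\ge n^\mu$ cubes $D_i$ of side $h$. Let $\delta=\frac12c_*(h/2)^\beta\asymp N^{-1/p}$ and $\psi=\delta\sum_i\theta_i\varphi_{D_i}$, where the $\theta_i$ are independent and uniform on $\{0,1\}$. There is $c_1>0$ such that, for large $n$, any procedure that places on average at most $c_1N\Lambda_n$ points in the strip $0<y\le\delta$ satisfies $P(\|\hat\psi-\psi\|_\infty\ge\delta/2)\ge2/3$.*

PROOF. The likelihood factorizes, so the $\theta_i$ are independent given the data. The posterior odds of $\theta_i=1$ are $O_i=\exp(-\sum Z)$, summed over design points satisfying $0<y\le\delta\varphi_{D_i}(t)$. When $\theta_i=0$, these responses have law $P_0$.

If $O_i<n^{-\mu/2}$, then the corresponding sum of $\min(Z^+,\log n)$ exceeds $\frac\mu2\log n$. The expected number of $i$ with $\theta_i=0$ and $O_i<n^{-\mu/2}$ is therefore at most

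$$\frac{c_1N\Lambda_nK_0(\log n)}{\frac\mu2\log n}=\frac{2c_1N}\mu .$$

For small $c_1$ and large $n$ it follows that, with probability at least $3/4$, at least $N/4$ indices have $\theta_i=0$ and $O_i\ge n^{-\mu/2}$. In that event the posterior probability of the true vector $\theta$ is at most $\alpha_n=(1+n^{-\mu/2})^{-N/4}$, which tends to 0.

Conditioning on the data shows that any guess at $\theta$ has probability at most $\alpha_n$ of being correct while having posterior probability at most $\alpha_n$. So it is correct with probability at most $\frac14+\alpha_n$. An estimate with uniform error less than $\delta/2$ determines $\theta$, and the lemma follows. $\square$

Taking $N\asymp n/\Lambda_n$, with $c_1N\Lambda_n\ge n$, we obtain for every $r$

$$R_\infty(n,r)\ge c(\Lambda_n/n)^{1/p}.\tag{4.6}$$

For $r=1$, add to the function in Lemma 4.3 an independent constant $v$, uniform on $[0,L/2]$. Take $\delta\asymp\zeta(\log n/n)^q$, where $\zeta$ is a small constant, so that $N\ge n^\mu$. The expected number of design points with $v<y\le v+\delta$ is at most $2n\delta/L\le C\zeta N\log n$. With probability at least $3/4$, therefore, at least half the cubes have at most $C\zeta\log n$ such points over them.

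For small $\zeta$, each of these cubes independently has probability at least $n^{-\mu/2}$ that all those responses are blank. With probability tending to 1 this happens in some cube. The corresponding $\theta_i$ is then a fair coin, independent of the data and of the rest of $\psi$. Thus the risk is at least $c\delta$, which completes the proof of (3.4).

**4.4. *Elimination of the early batches.*** Let $s\ge0$ satisfy $n^{q^s}\ge M_0$, a large constant. We construct a prior under which most of the fault is still uncertain, to order $n^{-a_s}$, after $s$ batches. For $0\le j\le s$ and a large constant $A$, put

$$\eta_j=2^{-(s-j)}/8,\qquad \bar h_j=\{\eta_j/(An^{1-q^j})\}^{1/d}.$$

Generation 0 is a partition of $\mathcal T$ into congruent cubes. Generation $j$ is obtained by partitioning, in the same way for each cube, the plateaux of generation $j-1$, where plateaux in generation $j$ are defined using $\eta_j$. We choose the side $h_j$ in generation $j$ to lie in $[\bar h_j/2,\bar h_j]$. This is possible for large $M_0$, because $(\bar h_j/\bar h_{j-1})^d=2n^{-pq^j}$.

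Put $\Delta_j=c_*\eta_j(\eta_jh_j)^\beta$, and let $N_j$ be the number of cubes in generation $j$. Since $\sum\eta_j\le\frac14$, the plateaux of every generation have total volume at least $(3/4)^d$. Thus, with constants not depending on $A$,

$$N_j\ge cAn^{1-q^j}/\eta_j,\qquad \Delta_j/\Delta_{j-1}\le Cn^{-q^j}\le\tfrac12.\tag{4.7}$$

Give each cube $Q$ of generation $j$ an independent coefficient $u_Q$, uniform on $[-\Delta_j,\Delta_j]$. Let $\psi_j$ be the sum of $u_Q\varphi_Q$ over generations $0,\dots,j$, and let $\psi_{-1}=0$. By (4.5), $\psi_s\in\frac14\Sigma$. The prior is

$$\psi=\psi_s+\sum_Q\chi_Q,$$

where the sum is over generation $s$. The $\chi_Q$ may be any random functions, independent of one another and of the coefficients, such that $\chi_Q$ is supported in the plateau of $Q$, $|\chi_Q|\le\Delta_s$ and $\sum\chi_Q\in\frac12\Sigma$.

The *content* of a cube comprises the coefficients and functions $\chi$ attached to it and to its descendants. By (4.7), the content of a cube $Q$ of generation $j$ affects responses only in the box

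$$B_Q=\{(t,y):t\in Q,\ |y-\psi_{j-1}(t)|\le2\Delta_j\},$$

and the box of a child lies in that of its parent.

Call all cubes of generation 0 *clean*. Call a cube of generation $j\ge1$ clean if its parent is clean and its box contains no point of batch $j$. Its box then contains no point of batches $1,\dots,j$.

Let $\mathcal G_j$ be generated by the data from batches $1,\dots,j$, the coefficients of generations before $j$, and the contents of the unclean cubes of generation $j$. The first two items determine which cubes of generation $j$ are clean, and the likelihood of those data does not involve the contents of the clean cubes. By Bayes' formula,

(P) given $\mathcal G_j$, the contents of the clean cubes of generation $j$ are independent and have their prior laws.

The design of batch $j$ is $\mathcal G_{j-1}$-measurable. By (P), a point of that batch lying over a clean cube of generation $j-1$ falls in the box of a child with conditional probability at most $2\Delta_j/\Delta_{j-1}$. So, by (4.7), the expected proportion of cubes of generation $j$ that are unclean but have a clean parent is at most

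$$\frac{2n\Delta_j}{\Delta_{j-1}N_j}\le\frac{C\eta_j}A .$$

Sum over $j$, and fix $A$ so large that the sum is at most $1/20$. Then

$$P(\text{at least half the cubes of generation }s\text{ are clean})\ge0.9,\qquad \Delta_s\asymp h_s^\beta\asymp n^{-a_s}.\tag{4.8}$$

We can now prove the lower bound in (3.2). If $n^{q^r}\ge M_0$, take $s=r$ and $\chi_Q=0$. By (P), $E\{|\hat\psi(t)-\psi(t)|\mid\mathcal G_r\}\ge\Delta_r/2$ on the plateau of each clean cube of generation $r$, and (4.8) gives the result.

If $n^{q^r}<M_0$ then $n^{-a_r}\le Cn^{-1/p}$. Use a single partition into between $2n$ and $Cn$ cubes, with independent uniform coefficients of order $n^{-1/p}$. At least half the cubes have no design point over them, and their coefficients retain their prior laws. Hence the risk is at least $cn^{-1/p}$.

**4.5. *The last two batches: proof of the lower bounds in* (3.5) *and* (3.1).** The idea is that, after batch $r-1$, there remain many places where the fault has a small but appreciable probability of lying far from where it appears to be. The last batch cannot guard them all.

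*Step* 1: *the prior.* Put $s=r-2$, $\rho=\rho(n,r)$ and $w_*=n^{-a_{r-1}}\Lambda_n^q$. Then

$$w_*^{1+p}=n^{-a_s}\Lambda_n/n,\qquad \rho^{1+p}=w_*\log n/n.\tag{4.9}$$

The assumption $\rho\ge(\log n/n)^{1/p}$ is equivalent to $w_*^p\ge\log n/n$. With (4.9) this gives $\rho\le w_*\le Cn^{-a_s}$. It also gives $n^{q^{r-1}}\ge c(\log n)^q$, so Section 4.4 applies for large $n$.

Let $\zeta>0$ be a small constant, on which $c$, $C$ and $\asymp$ will not depend. Partition the plateaux of generation $s$ into a total of $M$ congruent *cells* $D$, of side $h$ with $h^\beta\asymp\zeta w_*$. Partition the plateau of each cell into $S$ congruent *subcells* $D_i$, of side $h'$ with $(h')^\beta\asymp\zeta^2\rho$. Put

$$w=\tfrac14c_*(h/2)^\beta,\qquad \delta=\tfrac14c_*(h'/2)^\beta .$$

For small $\zeta$ these partitions exist, and $\delta\le w\le\Delta_s/2$. We have $M\asymp w^{-p}$ and $MS\asymp\delta^{-p}$. Using (4.8), (4.9) and $w_*^{-p}\ge(n/\Lambda_n)^{1-q}$, we find that

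$$\frac{nw}{\Delta_sM}\le C\zeta\Lambda_n,\qquad \frac{n\delta}{wMS}\le C\zeta\log n,\qquad M\ge n^\mu.\tag{4.10}$$

Independently for each cell, let $\xi_D=0$ with probability $\frac12$, and otherwise let

$$\xi_D=v\varphi_D+\delta\sum_{i=1}^S\theta_i\varphi_{D_i}.\tag{4.11}$$

Here $v$ is uniform on $[0,w]$, the $\theta_i$ are uniform on $\{0,1\}$, and all are independent. Write $\Pi$ for the law of $\xi_D$, and $\Pi_1$ for that of (4.11). Take $\chi_Q=\sum_{D\subseteq Q}\xi_D$. By (4.5) this meets the requirements of Section 4.4.

*Step* 2: *the last batch but one.* Call a cell *active* if it lies in a clean cube of generation $s$. The function $\xi_D$ affects responses only in

$$B_D=\{(t,y):t\in D,\ \psi_s(t)<y\le\psi_s(t)+2w\}.$$

Let $k_D$ be the number of points of batch $r-1$ in $B_D$. That batch has a $\mathcal G_s$-measurable design, so (P) and (4.10) give

$$E\sum_{D\text{ active}}k_D\le nw/\Delta_s\le C\zeta M\Lambda_n.\tag{4.12}$$

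Let $\mathcal H$ be generated by $\mathcal G_s$ and all the coefficients $u_Q$. Given $\mathcal H$, the $\xi_D$ in active cells are independent with law $\Pi$. Let $\ell_D(\xi)$ be the likelihood of the $k_D$ responses in $B_D$. Call an active cell *doubtful* if

$$\ell_D(\xi)\ge\tfrac14n^{-\mu/4}\int\ell_D\,d\Pi\qquad\text{for all }\xi.\tag{4.13}$$

When $\xi_D=0$, these responses have law $P_0$, and $\ell_D(\xi)\ge\ell_D(0)\exp(-\sum Z^+)$ for every $\xi$, the sum being over all $k_D$ of them. Hence the following conditions together imply (4.13):

$$\text{(i) }\xi_D=0,\qquad\text{(ii) }\int\ell_D\,d\Pi\le4\ell_D(0),\qquad\text{(iii) }\sum Z^+\le\tfrac\mu4\log n .$$

Given $\mathcal H$ and (i), the ratio $\int\ell_D\,d\Pi/\ell_D(0)$ has mean at most 1. So, given $\mathcal H$, conditions (i) and (ii) hold with probability at least $3/8$, independently in different active cells. By (4.8), at least $M/6$ active cells satisfy both, with probability at least $0.9-o(1)$.

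If (iii) fails then $\sum\min(Z^+,\log n)>\frac\mu4\log n$. By (4.12), the expected number of active cells satisfying (i) but not (iii) is at most

$$\frac{C\zeta M\Lambda_nK_0(\log n)}{\frac\mu4\log n}\le C\zeta M .$$

For small $\zeta$, this number is at most $M/24$ with probability at least $0.9$. Therefore, for large $n$, with probability at least $3/4$ there are at least $M/8$ doubtful cells.

*Step* 3: *the last batch.* Condition on $\mathcal H$ and the data from batch $r-1$, and suppose there are at least $M/8$ doubtful cells. The last design is now fixed, and the $\xi_D$ in active cells are still independent.

By (4.13), in a doubtful cell the conditional law of $\xi_D$ dominates the measure $\frac18n^{-\mu/4}\Pi_1$. We may therefore generate $\xi_D$ by tossing a coin that shows heads with probability $\frac18n^{-\mu/4}$, and drawing from $\Pi_1$ on heads and from a residual law on tails.

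Let $n_D$ be the number of points of the last batch that lie over $D$. At least $M/16$ doubtful cells have $n_D\le16n/M$. In each of these, select a subcell $D_{i(D)}$ with at most $n_D/S$ points over it. Under (4.11), $\theta_{i(D)}$ affects only those of the latter points for which

$$\psi_s(t)+v<y\le\psi_s(t)+v+\delta .$$

When $v$ is uniform on $[0,w]$, their expected number is at most $16n\delta/(wMS)\le C\zeta\log n$.

Let $E_D$ be the event that the coin for $D$ shows heads and all these responses are blank. By Jensen's inequality, for small $\zeta$,

$$P(E_D)\ge\tfrac18n^{-\mu/4}\,\omega^{C\zeta\log n}\ge\tfrac18n^{-\mu/2}.$$

The events $E_D$ are conditionally independent, and $M\ge n^\mu$. So at least one occurs, with probability tending to 1.

The events $E_D$ do not involve the $\theta_i$. In the first cell where $E_D$ occurs, reversing $\theta_{i(D)}$ thus preserves the conditional probability measure. It leaves all the data unchanged, and alters $\psi$ by $\delta$ in the uniform metric. Consequently

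$$P(\|\hat\psi-\psi\|_\infty\ge\delta/2)\ge\tfrac38-o(1),$$

uniformly in the permitted values of $r$. Since $\delta\asymp\zeta^2\rho$ and $\zeta$ is now fixed, (3.5) follows.

When $\Lambda_n\asymp\log n$ and $r\ge2$, the first term in (3.1) is of order $\rho$. If $\rho\ge(\log n/n)^{1/p}$, the lower bound in (3.1) follows from (3.5), and otherwise it follows from (4.6). The case $r=1$ is contained in (3.4). This completes the proofs of Theorems 3.1 and 3.2.

**4.6. *Proof of Theorem* 3.3.** Let $R$ be the maximum risk, and put $z=\log n/n$, $\tilde\psi_{r+1}=\hat\psi$ and $b_{r+1}=0$. The final estimate lies in every band. So, by Markov's inequality, for each $\psi\in\Sigma$,

$$P(\|\tilde\psi_j-\psi\|_\infty\le b_j+2R)\ge\tfrac12,\qquad1\le j\le r+1.\tag{4.14}$$

Suppose $2R<\zeta z^{a_r}$, where $\zeta\le L/4$ is a small constant. We show by induction that $b_j\ge\zeta z^{a_{j-1}}$ for $1\le j\le r+1$. This contradicts $b_{r+1}=0$.

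The law of $\tilde\psi_1$ does not depend on $\psi$. The events in (4.14), for $j=1$ and the three constant functions $-L$, $0$ and $L$, therefore cannot be disjoint. Hence $b_1+2R\ge L/2$, and $b_1\ge\zeta$.

Assume the claim for some $j\le r$. Since $b_1\ge\dots\ge b_j$ and the offsets are uniform, the first $j$ batches place on average at most $n\delta/(2b_j)$ points in a horizontal strip of height $\delta$. Here $\Lambda_n\asymp\log n$, so this average is at most $c_1N\Lambda_n$, in the notation of Lemma 4.3, provided $\delta^{1+p}\le cb_jz$.

We may thus apply that lemma to $\tilde\psi_{j+1}$ with

$$\delta\asymp(\zeta z^{a_{j-1}+1})^q=\zeta^qz^{a_j},$$

where the constants depend on neither $\zeta$ nor $j$. The condition $N\ge n^\mu$ holds because $pa_j\ge1-q$. Comparing the conclusion of the lemma with (4.14), we obtain

$$b_{j+1}+2R\ge\delta/2\ge c\zeta^qz^{a_j}.$$

Since $q<1$, the right-hand side is at least $2\zeta z^{a_j}$ if $\zeta$ is small. As $2R<\zeta z^{a_j}$, it follows that $b_{j+1}\ge\zeta z^{a_j}$. This completes the induction, and so $R\ge\frac12\zeta z^{a_r}$. $\square$

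## REFERENCES

BELITSER, E., GHOSAL, S. and VAN ZANTEN, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. *Ann. Statist.* **40** 2850–2876.

BRÂNZEI, S. and LI, J. (2022). The query complexity of local search and Brouwer in rounds. In *Proc. 35th Conference on Learning Theory*. arXiv:2101.00061.

CASTRO, R. M. and NOWAK, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* **54** 2339–2353.

CASTRO, R., WILLETT, R. and NOWAK, R. (2005). Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems* **18**.

FEIGE, U., RAGHAVAN, P., PELEG, D. and UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23** 1001–1018.

GU, Y., LI, X. and XU, Y. (2025). Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In *Proc. 38th Conference on Learning Theory* 2540–2591.

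HALL, P. and MOLCHANOV, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.* **31** 921–941.

KIM, J.-C. and KOROSTELEV, A. (2000). Rates of convergence for the sup-norm risk in image models under sequential designs. *Statist. Probab. Lett.* **46** 391–399.

KOROSTELEV, A. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.* **43** 369–375.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, Berlin.

LAN, Y., BANERJEE, M. and MICHAILIDIS, G. (2009). Change-point estimation under adaptive sampling. *Ann. Statist.* **37** 1752–1791.

LOCATELLI, A., CARPENTIER, A. and KPOTUFE, S. (2018). An adaptive strategy for active learning with smooth decision boundary. In *Proc. Algorithmic Learning Theory*. arXiv:1711.09294.

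PERCHET, V., RIGOLLET, P., CHASSANG, S. and SNOWBERG, E. (2016). Batched bandit problems. *Ann. Statist.* **44** 660–681.

YAMAMOTO, H. and ITOH, K. (1979). Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory* **25** 729–733.
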